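# A short proof of the Ferrante–Tarbouriech stability theorem for sampled-data systems with quantized actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns linear plants under periodically sampled state feedback with uniform input quantization. Ferrante and Tarbouriech (2022) showed that a matrix inequality and a scalar inequality imply uniform global asymptotic stability (UGAS) of a compact attractor. We give a short, self-contained proof. The attractor is written as the set where one function is nonpositive, and a single estimate on that function gives both stability and attractivity. No stability theorem for hybrid systems is used. The attractor is the one constructed in the original proof. Its formula in the original statement contains a misprint, and an example shows that the correction is necessary.

## 1. Introduction

A uniform quantizer ignores small commands, so feedback acting through it cannot in general stabilize the origin. One looks instead for a compact attractor around the origin. When the feedback is also sampled, this attractor has to account for the motion between samples.

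For linear plants with periodic sampling, such an attractor is obtained in Theorem 1 of Ferrante and Tarbouriech (2022), hereafter [FT]. Their proof differentiates a clock-dependent Lyapunov function and treats jumps inside and outside the attractor separately. It then applies a general proposition on hybrid systems, proved in their appendix through forward invariance and a finite-time convergence claim. Stability is finally deduced from Goebel et al. (2012, Proposition 7.5), which belongs to the theory of well-posed hybrid systems. This is the only proof known to us. We have not been able to consult the later article by Ferrante and Tarbouriech (2024).

In this paper we replace that chain of results by one estimate along solutions,

$$U(\phi(t,j))\le\theta^{\,j}\,U(\phi(0,0)),\qquad 0<\theta<1,$$

where $j$ counts the samples and the attractor is $\{U\le0\}$. Because $U$ is allowed to be negative, the same estimate holds inside and outside the attractor. Stability and attractivity are then read off together. The hypotheses are exactly those of [FT].

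Several ingredients come from earlier work. The quadratic form $W$ below and the expansion of the matrix inequality are taken from [FT]. Clock-dependent forms of this kind are standard; see Goebel et al. (2012, Chapter 3) and Briat (2013, Theorem 2.1). The two quantizer inequalities, which we reprove, are due to Ferrante et al. (2015). A discrete-time version of our inequality (8) appears in Alsamadi et al. (2022, proof of Proposition 1). Deducing stability from estimates at the sampling instants is the theme of Nešić et al. (1999). Imposing one decay inequality on both sides of a zero level set is the idea behind zeroing barrier functions (Xu et al., 2015; Agrawal and Sreenath, 2017). Our contribution is the choice of $U$ and the resulting proof, which invokes none of these results.

Section 2 sets up the model, and Section 3 states and proves the theorem. Section 4 illustrates it and shows that the attractor formula printed in [FT] must be corrected.

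### Notation

The sets of $n\times n$ symmetric positive definite and diagonal positive definite matrices are $\mathbb S^n_{++}$ and $\mathbb D^n_{++}$. We write $X\prec Y$ ($X\preceq Y$) when $Y-X$ is positive definite (semidefinite), and $\star$ for a block determined by symmetry. The closed Euclidean unit ball is $\mathbb B$, and $|x|_S$ is the Euclidean distance from $x$ to $S$. Solutions and UGAS are defined in Appendix A.

## 2. Problem Statement and Modeling

### 2.1 Problem setup

The plant is

$$\dot x_p=A_px_p+B_p\chi,\tag{1}$$

with state $x_p\in\mathbb R^{n_p}$ and held input $\chi\in\mathbb R^{n_u}$. Put $\xi:=(x_p,\chi)$ and $n:=n_p+n_u$. Every $T>0$ units of time, $\chi$ is replaced by $q_\Delta(K\xi)$. Here $K\in\mathbb R^{n_u\times n}$ is the gain, $\Delta=(\delta_1,\dots,\delta_{n_u})$ has positive entries, and

$$q_\Delta(u)_i:=\delta_i\operatorname{sign}(u_i)\left\lfloor |u_i|/\delta_i\right\rfloor .$$

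Thus $q_\Delta$ rounds each coordinate toward zero, onto the lattice $\Delta\mathbb Z^{n_u}:=\delta_1\mathbb Z\times\dots\times\delta_{n_u}\mathbb Z$.

### 2.2 Hybrid modeling

Following [FT], we add a clock $\tau$, write $x:=(\xi,\tau)$, and set

$$A_{cl}:=\begin{bmatrix}A_p&B_p\\0&0\end{bmatrix},\qquad G_{cl}:=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad J_{cl}:=\begin{bmatrix}0\\I\end{bmatrix}.$$

The closed loop is the hybrid system

$$\begin{cases}\dot\xi=A_{cl}\xi,\quad\dot\tau=1,&x\in\mathcal C:=\mathbb R^{n_p}\times\Delta\mathbb Z^{n_u}\times[0,T],\\[1mm] x^+\in G(x),&x\in\mathcal D:=\mathbb R^{n_p}\times\Delta\mathbb Z^{n_u}\times\{T\}.\end{cases}\tag{2}$$

The jump map is the Krasovskii regularization of the update $g(x):=(x_p,q_\Delta(K\xi),0)$, namely

$$G(x):=\bigcap_{r>0}\overline{g\big((x+r\mathbb B)\cap\mathcal D\big)}.$$

In other words, $G(x)$ consists of the limits of $g(x_k)$ along sequences $x_k\to x$ in $\mathcal D$. In particular, it contains $g(x)$.

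### 2.3 Basic properties

**Property 1.** *System (2) satisfies the following.*

*(i) If $x\in\mathcal D$ and $x^+\in G(x)$, then $x^+=(x_p,K\xi+v,0)\in\mathcal C$ for some $v$ with*

$$v_i^2\le\delta_i^2,\qquad v_i\,(v+K\xi)_i\le0,\qquad i=1,\dots,n_u.\tag{3}$$

*(ii) Every maximal solution $\phi$ stays in $\mathcal C$, is complete, and satisfies $t\le(j+1)T$ for all $(t,j)\in\operatorname{dom}\phi$.*

**Proof.** If $w=q_\Delta(u)$, then $w_i$ lies between $0$ and $u_i$, within $\delta_i$ of $u_i$. Hence

$$w\in\Delta\mathbb Z^{n_u},\qquad (w_i-u_i)^2\le\delta_i^2,\qquad (w_i-u_i)w_i\le0.$$

These conditions on $(u,w)$ are preserved under limits. This gives (i), with $u=K\xi$ and $v=w-u$.

The flow $s\mapsto(e^{A_{cl}s}\xi,\tau+s)$ keeps $\chi$ fixed, so it remains in $\mathcal C$ exactly until the clock reaches $T$. A jump is possible then and only then, and by (i) it lands in $\mathcal C$ with clock value $0$. A maximal solution repeats this cycle forever. Its clock at $(t,j)$ reads $\tau(0,0)+t-jT\le T$, which gives (ii). ∎

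## 3. Sufficient conditions for stability

Let $F:=G_{cl}+J_{cl}K$ and $\Gamma:=e^{A_{cl}^\top T}Pe^{A_{cl}T}$, and define on $\mathbb R^{n+1}$

$$W(x):=\xi^\top e^{A_{cl}^\top(T-\tau)}Pe^{A_{cl}(T-\tau)}\xi .$$

This is the quadratic form of $P$, evaluated at the value that $\xi$ will have just before the next sample.

**Theorem 1.** *Let $T>0$. Assume that $S_1,S_2\in\mathbb D^{n_u}_{++}$, $\varrho\in(0,1)$, $P\in\mathbb S^n_{++}$ and $K\in\mathbb R^{n_u\times n}$ satisfy*

$$\Delta^\top S_1\Delta\le\varrho,\tag{4}$$

$$M:=\begin{bmatrix}F^\top\Gamma F+(\varrho-1)P&F^\top\Gamma J_{cl}-K^\top S_2\\ \star&J_{cl}^\top\Gamma J_{cl}-S_1-2S_2\end{bmatrix}\prec0.\tag{5}$$

*Then there is $\sigma^\star>0$ such that, for every $\sigma\in[0,\sigma^\star]$, the set*

$$\mathcal A_\sigma:=\{x\in\mathcal C: e^{-\sigma\tau}W(x)\le1\}\tag{6}$$

*is compact and UGAS for (2).*

**Proof.** Since (5) is strict, we can pick $\theta\in(0,1-\varrho)$ so close to $1-\varrho$ that

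$$M\preceq-(1-\varrho-\theta)\begin{bmatrix}P&0\\0&0\end{bmatrix}.\tag{7}$$

Define $\sigma^\star>0$ by $\theta e^{\sigma^\star T}=1-\varrho$. Fix $\sigma\in[0,\sigma^\star]$ and put

$$U(x):=W(x)-e^{\sigma\tau},\qquad\text{so that}\qquad\mathcal A_\sigma=\{x\in\mathcal C:U(x)\le0\}.$$

*The estimate.* During flows the vector $e^{A_{cl}(T-\tau)}\xi$ is constant and $\tau$ increases. So $W$ is constant and $U$ does not increase.

At a jump, $x=(\xi,T)$ and $x^+=(F\xi+J_{cl}v,0)$, with $v$ as in (3). Thus $W(x)=\xi^\top P\xi$ and $W(x^+)=(F\xi+J_{cl}v)^\top\Gamma(F\xi+J_{cl}v)$. By the definition of $M$,

$$W(x^+)=\begin{bmatrix}\xi\\v\end{bmatrix}^\top M\begin{bmatrix}\xi\\v\end{bmatrix}+(1-\varrho)W(x)+v^\top S_1v+2v^\top S_2(v+K\xi).$$

By (7), the first two terms add up to at most $\theta W(x)$. Since $S_1$ and $S_2$ are diagonal and positive, (3) and (4) bound the third term by $\varrho$ and the fourth by $0$. Hence

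$$W(x^+)\le\theta W(x)+\varrho.\tag{8}$$

Subtracting $1$ and using $1-\varrho\ge\theta e^{\sigma T}$, we get

$$U(x^+)=W(x^+)-1\le\theta\big(W(x)-e^{\sigma T}\big)=\theta U(x).$$

Therefore every solution $\phi$ satisfies

$$U(\phi(t,j))\le\theta^{\,j}\,U(\phi(0,0))\qquad\forall(t,j)\in\operatorname{dom}\phi.\tag{9}$$

*From the estimate to UGAS.* The form $W$ is positive definite in $\xi$, uniformly over the compact interval $\tau\in[0,T]$. So the sublevel sets of $U$ in the closed set $\mathcal C$ are compact. One of them is $\mathcal A_\sigma$, which contains $\{0\}\times[0,T]$.

Given $\varepsilon>0$, it follows that $U$ attains a minimum $c$ on the nonempty closed set $\{x\in\mathcal C:|x|_{\mathcal A_\sigma}\ge\varepsilon\}$. This set misses $\mathcal A_\sigma$, so $c>0$. By (9),

$$\theta^{\,j}\,U(\phi(0,0))<c\quad\Longrightarrow\quad|\phi(t,j)|_{\mathcal A_\sigma}<\varepsilon.\tag{10}$$

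The open set $\{U<c\}$ contains the compact set $\mathcal A_\sigma$, hence also $\mathcal A_\sigma+\delta\mathbb B$ for some $\delta>0$. For solutions starting there, (10) applies at every $(t,j)$. This is stability.

Given $r>0$, the function $U$ is bounded on $\mathcal A_\sigma+r\mathbb B$. So there is an integer $N$ such that, for all solutions starting there, (10) applies whenever $j\ge N$. By Property 1(ii), maximal solutions are complete, and $t+j\ge(N+1)T+N$ forces $j\ge N$. This is uniform global attractivity. ∎

**Remark 1** (Relation to the original statement). The set (6) is the unit sublevel set in $\mathcal C$ of the function $V=e^{-\sigma\tau}W$ used throughout the proof in [FT]. The statement of their theorem, in equation (14), prints $\tau$ instead of $T-\tau$ in the two matrix exponentials. Section 4 shows that the statement is false when read literally in that way. Apart from this correction, Theorem 1 is Theorem 1 of [FT] with the value $\sigma=0$ added. That value gives the smallest of the sets (6). ⋄

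**Remark 2** (By-products of the original proof). Three further facts that can be extracted from the proof in [FT] also follow here.

*(a) Finite-time convergence.* Iterating (8) gives

$$W(\phi(t,j))\le\theta^{\,j}W(\phi(0,0))+\frac{\varrho}{1-\theta},\qquad\text{where }\frac{\varrho}{1-\theta}<1.$$

So solutions from a bounded set are uniformly bounded, and they enter $\mathcal A_0\subset\mathcal A_\sigma$ after a uniformly bounded number of samples.

*(b) The range of $\sigma$.* In [FT], $\sigma^\star$ is chosen so that $(1-e^{-\sigma^\star T})P\prec|\lambda_{\max}(M)|I$. Any such value is admissible here, since (7) then holds with $\theta=(1-\varrho)e^{-\sigma^\star T}$.

*(c) The enlarged jump map.* The analysis in [FT] allows $v$ to be any limit of $q_\Delta(u_k)-u_k$ with $u_k\to K\xi$. The proof of Property 1 covers these limits, so Theorem 1 holds for that jump map too. ⋄

## 4. Numerical Example

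Take the integrator $A_p=0$, $B_p=1$, with $T=1$, $\Delta=1$ and

$$K=\begin{bmatrix}-1&0\end{bmatrix},\qquad P=\operatorname{diag}\left(\tfrac12,\tfrac18\right),\qquad\varrho=S_1=\tfrac12,\qquad S_2=\tfrac18.$$

Condition (4) holds with equality. Here $e^{A_{cl}s}\xi=(x_p+s\chi,\chi)$, so $e^{A_{cl}T}(F\xi+J_{cl}v)=(v,v-x_p)$. The quadratic form of $M$ is therefore

$$\tfrac12v^2+\tfrac18(v-x_p)^2-\tfrac14x_p^2-\tfrac1{16}\chi^2-\tfrac12v^2-\tfrac14v(v-x_p)=-\tfrac18x_p^2-\tfrac1{16}\chi^2-\tfrac18v^2.$$

Thus (5) holds, and (7) holds with $\theta=\tfrac14$. By the proof of Theorem 1,

$$\mathcal A_\sigma=\left\{x\in\mathcal C:\tfrac12\big(x_p+(1-\tau)\chi\big)^2+\tfrac18\chi^2\le e^{\sigma\tau}\right\}$$

is UGAS for every $\sigma\in[0,\ln2]$.

With the same data, the formula printed in [FT, (14)] gives the compact set

$$\widetilde{\mathcal A}_\sigma=\left\{x\in\mathcal C:\tfrac12(x_p+\tau\chi)^2+\tfrac18\chi^2\le e^{\sigma\tau}\right\}.$$

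The solution $\phi(t,0)=(t,1,t)$, $t\in[0,1]$, starts in $\widetilde{\mathcal A}_\sigma$ because $\tfrac18\le1$. For $\sigma\le\ln2$, it lies outside $\widetilde{\mathcal A}_\sigma$ at $t=1$ because $\tfrac{17}{8}>2\ge e^\sigma$. Hence $\widetilde{\mathcal A}_\sigma$ is not stable for any $\sigma\in(0,\ln2]$, and no choice of $\sigma^\star$ makes the printed version true.

## 5. Conclusion

The stability theorem of [FT] for periodically sampled linear systems with uniform input quantization was reproved under its original hypotheses, with the misprint in the attractor corrected. The function $W-e^{\sigma\tau}$ obeys one inequality on the whole state space, and UGAS follows from it by taking a minimum over a closed set. The argument also gives an explicit range for $\sigma$ that includes $\sigma=0$.

## References

Agrawal, A. and Sreenath, K. (2017). Discrete control barrier functions for safety-critical control of discrete systems with application to bipedal robot navigation. In *Robotics: Science and Systems*.

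Alsamadi, S., Ferrante, F., and Tarbouriech, S. (2022). Anti-windup-like compensator synthesis for discrete-time quantized control systems. arXiv:2202.04610.

Briat, C. (2013). Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints. arXiv:1304.1998.

Ferrante, F., Gouaisbaut, F., and Tarbouriech, S. (2015). Stabilization of continuous-time linear systems subject to input quantization. *Automatica*, 58, 167–172.

Ferrante, F. and Tarbouriech, S. (2022). Sampled-data control design for systems with quantized actuators (extended version). arXiv:2208.05694. Cited as [FT].

Ferrante, F. and Tarbouriech, S. (2024). Sampled-data feedback control design in the presence of quantized actuators. *Nonlinear Analysis: Hybrid Systems*.

Goebel, R., Sanfelice, R.G., and Teel, A.R. (2012). *Hybrid Dynamical Systems*. Princeton University Press.

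Nešić, D., Teel, A.R., and Sontag, E.D. (1999). Formulas relating KL stability estimates of discrete-time and sampled-data nonlinear systems. *Systems & Control Letters*, 38(1), 49–60.

Xu, X., Tabuada, P., Grizzle, J.W., and Ames, A.D. (2015). Robustness of control barrier functions for safety critical control. *IFAC-PapersOnLine*, 48(27), 54–61.

## Appendix A. Definitions

The notions below are those used in [FT], specialized to (2).

A *hybrid time domain* is a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded.

A *solution* is a function $\phi$ on such a domain, with $\phi(0,0)\in\mathcal C$, that meets two requirements:

- On each interval of positive length, $\phi(\cdot,j)$ is locally absolutely continuous, lies in $\mathcal C$, and satisfies the differential equation in (2) almost everywhere.
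- Whenever $(t,j)$ and $(t,j+1)$ both belong to the domain, $\phi(t,j)\in\mathcal D$ and $\phi(t,j+1)\in G(\phi(t,j))$.

A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded.

**Definition 1.** A compact set $\mathcal A$ is *UGAS* if it has both of the following properties.

- *Stability.* For each $\varepsilon>0$ there is $\delta>0$ such that every maximal solution starting in $\mathcal A+\delta\mathbb B$ satisfies $|\phi(t,j)|_{\mathcal A}\le\varepsilon$ on its whole domain.
- *Uniform global attractivity.* Maximal solutions are complete, and for each $r,\varepsilon>0$ there is $L>0$ such that every maximal solution starting in $\mathcal A+r\mathbb B$ satisfies $|\phi(t,j)|_{\mathcal A}\le\varepsilon$ at all $(t,j)\in\operatorname{dom}\phi$ with $t+j\ge L$.
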